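# The threshold for a unique and stable minimizer under random polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a linear function on the sphere $S^n$ subject to $\alpha n$ independent Kostlan equations of fixed degree $d\ge2$, with $0<\alpha<1$. For $\alpha<d/(2d-1)$ a Mountain Pass argument shows that, with probability exponentially close to one, there is exactly one local minimizer and its reduced Hessian is uniformly positive definite. For $\alpha>d/(2d-1)$ the mean number of local minimizers is exponential, and with probability exponentially close to one either there are exponentially many or all are nearly degenerate. For quadratic constraints the semidefinite relaxation stops being exact at $\alpha=6-4\sqrt2$, well before the threshold $2/3$.

## 1. Introduction

This article determines how many random constraints the problem

$$\begin{aligned}&\min\ -\langle p,x\rangle\\ \text{subject to }\ &F_1(x)=\dots=F_m(x)=0,\qquad |x|=1\end{aligned}\tag{1.1}$$

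can take while keeping a unique and stable local minimizer. Here $p\in\mathbb R^{n+1}$ is a fixed unit vector and the $F_i$ are independent Kostlan forms,

$$F_i(x)=\sum g^{(i)}_{j_1\dots j_d}\,x_{j_1}\cdots x_{j_d},$$

with independent standard normal coefficients. Solving (1.1) means finding the point of the feasible region $Z$ nearest to $p$. In the chart $\langle p,x\rangle=1$, it means finding the solution of least norm of an underdetermined polynomial system.

Throughout, $d\ge2$ and $0<\alpha<1$ are fixed, $m/n\to\alpha$ and $k=n-m$. An event holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all large $n$, its probability is at least $1-e^{-cn}$. Almost surely the constraint gradients are independent at all feasible points, so $Z$ is a compact manifold of dimension $k$.

Mascarenhas [14] showed that on a compact connected feasible region, with strict local minimizers, uniqueness amounts to the absence of Connection Points. He also showed that a Karush–Kuhn–Tucker (KKT) point is not a Connection Point if its reduced Hessian has two negative eigenvalues. His criterion extends the one used for likelihoods in [13], and he points out that its hypotheses are hard to verify in general. We verify them for (1.1) up to the density

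$$\alpha_d=\frac d{2d-1},$$

and we prove that stable uniqueness fails beyond it.

**Definition 1.1** *The reduced Hessian at a KKT point is the Hessian of the Lagrangian restricted to the tangent space of $Z$. A local minimizer is $\eta$-stable if all eigenvalues of its reduced Hessian are at least $\eta$.* □

**Theorem 1.1** *Let $\alpha<\alpha_d$ and $\varepsilon>0$. W.o.p. problem (1.1) has exactly one local minimizer $x$. Moreover, $\langle p,x\rangle$ is within $\varepsilon$ of $\sqrt{1-\alpha/d}$, and the least eigenvalue of the reduced Hessian is within $\varepsilon$ of*

$$\lambda(\alpha)=\frac{\big(\sqrt{1-\alpha}-\sqrt{\alpha(d-1)/d}\,\big)^2}{\sqrt{1-\alpha/d}}>0.$$

□

**Theorem 1.2** *Let $\alpha>\alpha_d$ and $\eta>0$.*

*(i) The mean number of local minimizers is $e^{n\Sigma_*+o(n)}$, where*

$$\Sigma_*=\max_{0<y<1}\ \frac\alpha2\log\frac{dy}\alpha+\frac{1-\alpha}2\Big(\log\frac{(d-1)y}{1-\alpha}+2-\frac{4(d-1)y}{1-y}\Big)>0.\tag{1.2}$$

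*(ii) There is $c>0$ such that w.o.p. either there are at least $e^{cn}$ local minimizers or no local minimizer is $\eta$-stable.*

*(iii) W.o.p. there is a unit vector $p'$ with $|p'-p|\le\eta$ for which (1.1) has at least two global minimizers.* □

Consider the event "there is exactly one local minimizer and it is $\eta$-stable". Its probability tends to one if $\alpha<\alpha_d$ and $\eta<\lambda(\alpha)$. It tends to zero, for every $\eta>0$, if $\alpha>\alpha_d$. We do not prove that the second statement holds without the word "stable": above the threshold, theorem 1.2 leaves open the possibility of a single, nearly degenerate minimizer at the given $p$. We also do not treat $\alpha=\alpha_d$.

Uniqueness here has algorithmic value, and Lagrangian duality does not explain it. In section 5 we show that below $\alpha_d$ Newton's method reaches the global minimizer, to any fixed accuracy, in a number of steps independent of $n$. We also show that for $d=2$ and $6-4\sqrt2<\alpha<2/3$ the semidefinite relaxation has a gap, although the local minimizer is unique.

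Transitions of this kind are known for spin glasses in an external field, under the name of topological trivialization [4], [9]. Huang and Sellke [11] proved a strong form of it, with a converse in terms of approximate critical points. In those works the feasible region is a sphere or a product of spheres, and the trivial phase has a bounded number of critical points. Montanari and Saeed [16] locate the local minimizers of nonconvex empirical risks, and expect but do not prove exact uniqueness. In our problem the feasible region is itself random, and the Connection Point argument lets us ignore every KKT point of index two or more.

The closest work on (1.1) is by Kent-Dobias [12]. He computes the mean Euler characteristic of $Z$ by methods of physics, using the same height function, and studies replica instabilities of that computation. The value $\sqrt{1-\alpha/d}$ appears there as the location of an isolated contribution to this signed count. Montanari and Subag [17] give algorithms which find a feasible point, and our lemma 2.2 adapts their bound on negative curvature. Combining Weyl's tube formula [18] with the Kostlan distribution goes back at least to Bürgisser [6]. To our knowledge, neither side of the threshold $\alpha_d$ has been proved before.

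Section 2 reduces uniqueness to a statement about KKT points of low index, and section 3 counts these points. Section 4 contains the geometric argument that turns the mean count into statements about typical problems above the threshold. Section 5 discusses algorithms. All proofs are in section 6.

## 2. Ruling out Connection Points

We use the criterion of [14] in the following form.

**Lemma 2.1** *Let $f$ be a smooth function on a compact connected manifold. If the Hessian at each critical point either is positive definite or has two negative eigenvalues, then $f$ has exactly one local minimizer.* □

The connectedness of $Z$ follows from a similar test, applied to the infeasibility measure $|F|^2$, where $F=(F_1,\dots,F_m)$.

**Lemma 2.2** *There is $C=C(d)$ such that w.o.p.*

$$\|D^jF(x)\|\le C\sqrt n\qquad\text{for }|x|\le2\text{ and }0\le j\le3,\tag{2.1}$$

*and the following hold.*

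*(i) For every $x\in S^n$ and every unit $\xi\in\mathbb R^m$, the form $\xi\cdot D^2F(x)$ is negative definite on a plane contained in $x^\perp\cap\ker DF(x)$.*

*(ii) $Z$ is nonempty and connected.* □

The norms in (2.1) are operator norms. The two lemmas show that only the following points matter.

**Definition 2.1** *A KKT point is low if its reduced Hessian has at most one negative eigenvalue.* □

## 3. Counting the low KKT points

Almost surely $\pm p\notin Z$. A point $x\in Z$ is then a KKT point exactly when

$$p=p(x,\nu,t):=x\cos t+\nu\sin t,$$

where $0<t<\pi$ and $\nu\perp x$ is a unit normal to $Z$. Let $J$ be the restriction of $DF(x)$ to $x^\perp$, and define $\mu$, $w$ and $\tilde H$ by

$$J^T\mu=\nu,\qquad w=\frac1{dk|\mu|^2},\qquad \mu\cdot D^2F(x)\big|_{x^\perp}=-|\mu|\sqrt{d(d-1)}\,\tilde H.$$

Let $H$ be the restriction of the form $\tilde H$ to $\ker J$, and let $h_1,\dots,h_k$ be the eigenvalues of $H/\sqrt k$. The multiplier of $F$ is $\mu\sin t$, and the reduced Hessian is

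$$R(t)=\cos t\;I-\sin t\,\sqrt{\frac{d-1}w}\,\frac H{\sqrt k}.\tag{3.1}$$

The Jacobian of the map $(x,\nu,t)\mapsto p(x,\nu,t)$ is the one in the tube formula [18]:

$$\mathcal J(x,\nu,t)=\sin^{m-1}t\;|\det R(t)|.$$

A GOE matrix is a symmetric matrix with independent centered normal entries, of variance one above the diagonal and two on it.

**Lemma 3.1** *For every nonnegative rotation invariant function $\varphi$ of $(t,J,\nu,\tilde H)$,*

$$\mathbb E\sum_{\text{KKT points}}\varphi=\frac{2d^{m/2}}{B\big(\frac m2,\frac{k+1}2\big)}\int_0^\pi\sin^{m-1}t\;\;\mathbb E\big[\,|\det R(t)|\,\varphi\,\big]\,dt.\tag{3.2}$$

*Here $B$ is the beta function. On the right hand side $\tilde H$ is a GOE matrix independent of $(J,\nu)$, the matrix $JJ^T/d$ is Wishart with $n+1$ degrees of freedom, and $kw$ has the $\chi^2$ law with $k+2$ degrees of freedom.* □

Let $\rho$ be the semicircle law on $[-2,2]$ and put

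$$b=\sqrt{\frac{d-1}w}\,\tan t,\qquad\Phi(b)=\int\log|1-bh|\,d\rho(h).$$

For $0<t<\pi/2$, the exponential rate of the integrand in (3.2) at a given $w$ is

$$\Sigma(t,w)=\frac\alpha2\log\frac{d\sin^2t}\alpha+\frac{1-\alpha}2\Big(\log\frac{\cos^2t}{1-\alpha}+2\Phi(b)-(w-1-\log w)\Big).$$

Low points essentially lie in $D=\{0<t<\pi/2,\ w>0,\ b\le1/2\}$. On $D$ we define $y$, $a\in(0,1]$ and $\Pi$ by

$$y=\sin^2t,\qquad b=\frac a{1+a^2},\qquad\Pi=\alpha-y-(1-\alpha)a^2.$$

**Lemma 3.2** *The set $K=\{(t,w)\in D:\Sigma\ge0\}$ is compact, and $\partial_t\Sigma=\Pi/(\sin t\cos t)$ on $D$.*

*(i) If $\alpha<\alpha_d$ then $\max_D\Sigma=0$ and $K$ is the single point*

$$y=\frac\alpha d,\qquad a^2=\frac{(d-1)\alpha}{d(1-\alpha)}<1,\qquad w=1+a^2=\frac{1-y}{1-\alpha}.\tag{3.3}$$

*(ii) If $\alpha>\alpha_d$ then $\max_D\Sigma=\Sigma_*>0$ and $\Pi$ does not vanish on $K$.* □

**Definition 3.1** *Given $\delta>0$, a triple $(x,\nu,t)$ is $\varepsilon$-typical if*

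- *$(t,w)$ is within $\varepsilon$ of $K$,*
- *the empirical law of the $h_i$ is within $\varepsilon$ of $\rho$ in the bounded Lipschitz metric, and*
- *$\sigma_{\min}(J)\ge\delta\sqrt n$.* □

**Lemma 3.3** *For each $\alpha_0<1$ there is $\delta=\delta(d,\alpha_0)>0$ such that the following hold for $\alpha\le\alpha_0$, $\alpha\neq\alpha_d$.*

*(i) For every $\varepsilon>0$, w.o.p. all low KKT points are $\varepsilon$-typical.*

*(ii) The mean number of local minimizers is $\exp(n\max_D\Sigma+o(n))$.*

*(iii) Suppose $\alpha<\alpha_d$. Let $\mathcal B$ be a rotation invariant condition on $(J,\nu,\tilde H)$ whose conditional probability given $(J,\nu)$, under the law in lemma 3.1, is at most $e^{-cn}$ for a fixed $c>0$. Then w.o.p. no low KKT point satisfies $\mathcal B$.* □

From now on $\delta$ is the number given by this lemma.

## 4. Moving the objective along a normal geodesic

A large mean count says little about a typical problem, because rare problems may produce it. To prove theorem 1.2 we fix $F$ and let $p$ vary. If $x$ is a stable minimizer, then it remains one when we slide $p$ a little along the geodesic through $x$ and $p$.

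Above the threshold, sliding in the right direction expands volume exponentially. Since the sphere has finite volume, many objectives must slide to the same place, and each of them brings its own minimizer. The next two lemmas make this precise. Both assume (2.1).

**Lemma 4.1** *Given $\eta>0$, there are $r,\ell_0>0$, independent of $n$, with the following property. Suppose $x$ is an $\eta$-stable local minimizer for $p$, $\sigma_{\min}(J)\ge\delta\sqrt n$ and $|p'-p|\le2\ell_0$. Then the problem with objective $p'$ has exactly one KKT point at distance less than $r$ from $x$. This point is a local minimizer and is within $r/3$ of $x$.* □

**Lemma 4.2** *Let $\alpha>\alpha_d$ and $\eta>0$. There are $\varepsilon,\ell_1>0$ such that for each $\ell\in(0,\ell_1]$ there is $c>0$ with the following property. For large $n$, every $\varepsilon$-typical triple with $R(t)\succeq\eta I$ has $(t,w)\in D$, $\Pi\ne0$ and*

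$$\mathcal J(x,\nu,t+\ell\,\mathrm{sign}\,\Pi)\ge e^{cn}\mathcal J(x,\nu,t).$$

□

## 5. Newton's method and the semidefinite relaxation

Write $G=F/\sqrt n$. The KKT system of (1.1) is

$$\kappa x+DG(x)^T\zeta=p,\qquad G(x)=0,\qquad(|x|^2-1)/2=0.\tag{5.1}$$

Without the constraints $G=0$, the minimizer is $x=p$, with $\kappa=1$. Starting there, add the constraints in $L$ batches of nearly equal size. After each batch, set the new multipliers to zero and apply Newton's method to (5.1), in exact arithmetic.

**Theorem 5.1** *If $\alpha<\alpha_d$ then there are $L$ and $C$, depending only on $d$ and $\alpha$, such that w.o.p. the following holds. With $C$ Newton steps per batch and $C\log\log(1/\varepsilon)$ further steps at the end, this method computes the global minimizer within any $\varepsilon<1/10$.* □

For $d=2$ write $F_i(x)=x^TA_ix$ with $A_i$ symmetric. Since $Z=-Z$, problem (1.1) amounts to maximizing $\langle p,x\rangle^2$ on $Z$. Its semidefinite relaxation is

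$$\max\ p^TXp\quad\text{subject to}\quad\mathrm{tr}(A_iX)=0,\quad\mathrm{tr}\,X=1,\quad X\succeq0.\tag{5.2}$$

The exactness of such relaxations is studied in [7]. Burer and Ye [5] prove it for a different random model, in which the number of variables is a large power of the number of constraints.

**Theorem 5.2** *Let $d=2$. If $\alpha<6-4\sqrt2$ then w.o.p. the only solution of (5.2) is $xx^T$, where $x$ solves (1.1). If $6-4\sqrt2<\alpha<2/3$ then w.o.p. the value of (5.2) is strictly larger than $\langle p,x\rangle^2$.* □

## 6. Proofs

The subsections below follow the sections above. The letters $c$ and $C$ denote positive constants independent of $n$. We use three standard facts.

**(R1)** Let $H$ be a GOE matrix of order $k$. The empirical law of the eigenvalues of $H/\sqrt k$ is within $\varepsilon$ of $\rho$, except with probability $e^{-ck^2}$. The same holds for the singular values of an $m\times n$ standard Gaussian matrix divided by $\sqrt n$. Their limit law is supported away from zero, because $\alpha<1$. See [1].

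**(R2)** For a fixed unit vector $\nu$ and $0\le s<1$, the largest eigenvalue of $H/\sqrt k+s\nu\nu^T$ is within $\varepsilon$ of $2$, except with probability $e^{-ck}$. The limit is in [3], and the rate follows from Gaussian concentration.

**(R3)** Let $N\ge m+4$ and $u\ge1$. The least singular value of an $m\times N$ standard Gaussian matrix is below $(N-m+1)/(3u\sqrt N)$ with probability at most $u^{-(N-m+1)}$. See proposition 10.4 of [10].

We also use the law of the derivatives at a fixed $x\in S^n$. The objects $F(x)$, $DF(x)|_{x^\perp}/\sqrt d$ and $D^2F_i(x)|_{x^\perp}/\sqrt{d(d-1)}$ are independent. The first two are standard Gaussian and the others are GOE matrices.

### 6.1 Proofs for section 1.

**Proof of theorem 1.1.** Apply lemma 3.3(i) with a small $\varepsilon'$. Apply also lemma 3.3(iii) to the condition $|\max h_i-2|>\varepsilon'$, which (R2) allows. W.o.p. every low KKT point then has $(t,w)$ close to (3.3) and $\max h_i$ close to $2$. By (3.1), the least eigenvalue of its reduced Hessian is close to

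$$\cos t\,(1-2b)=\cos t\,\frac{(1-a)^2}{1+a^2}=\lambda(\alpha),$$

where the expressions are evaluated at (3.3). So every low point has a positive definite reduced Hessian, and all other KKT points have two negative eigenvalues. Lemmas 2.2 and 2.1 give uniqueness. Finally, $\langle p,x\rangle=\cos t$ is close to $\sqrt{1-\alpha/d}$. □

**Proof of theorem 1.2.** Item (i) follows from lemmas 3.2(ii) and 3.3(ii). For the other items, the rotation invariance of $F$ lets us take $p$ uniform on $S^n$ and independent of $F$. Fix $F$ such that $Z$ is smooth and nonempty and (2.1) holds.

*Item (ii).* Take $\varepsilon$ from lemma 4.2 and $\ell=\min\{\ell_0,\ell_1\}$. Let $E$ be the set of objectives which have at most $M$ local minimizers, one of them $\eta$-stable and $\varepsilon$-typical. Let $\mathcal A$ be the set of triples of these stable and typical minimizers. Split it into $\mathcal A_+$ and $\mathcal A_-$ according to the sign of $\Pi$.

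We claim that the map $(x,\nu,t)\mapsto p(x,\nu,t+\ell)$ is at most $M$ to one on $\mathcal A_+$. Suppose that distinct triples $(x_i,\nu_i,t_i)$, $1\le i\le N$, have the same image $p'$, and let $p_i=p(x_i,\nu_i,t_i)$.

The $x_i$ are distinct, because $x_i$ and $p'$ determine the triple. They are KKT points for $p'$, and $|p'-p_i|\le\ell$. By lemma 4.1 their mutual distances are at least $r$. Since $|p_1-p_i|\le2\ell$, the same lemma gives a local minimizer for $p_1$ within $r/3$ of each $x_i$. These minimizers are distinct and $p_1\in E$, so $N\le M$. The same argument applies to $\mathcal A_-$ with $t-\ell$.

The area formula and lemma 4.2 now give

$$\mathrm{vol}(E)\le\int_{\mathcal A}\mathcal J(x,\nu,t)\le e^{-cn}\sum_\pm\int_{\mathcal A_\pm}\mathcal J(x,\nu,t\pm\ell)\le2Me^{-cn}\,\mathrm{vol}(S^n).\tag{6.1}$$

Take $M=e^{cn/2}$. By lemma 3.3(i), w.o.p. all local minimizers are $\varepsilon$-typical, and item (ii) follows.

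*Item (iii).* We may assume that $\eta$ is small. Put $\theta=\eta/2$, and take $\varepsilon$ from lemma 4.2 with $\sin\theta$ in place of $\eta$, reducing it if necessary. Typical triples then have $\eta<t<\pi/2$. Let $E$ be the set of $p$ such that

- every point within geodesic distance $\eta$ of $p$ has a unique nearest point in $Z$, and
- the triple $(x,\nu,t)$ of the nearest point to $p$ is $\varepsilon$-typical.

For $p\in E$ we follow an argument of Federer [8]. On the open ball of radius $\eta$ about $p$, the geodesic distance to $Z$ is $C^1$ and has a unit gradient. An integral curve of this gradient, starting at $p$ and of length $\theta$, ends at distance $t+\theta$ from $Z$ and at most $\theta$ from $p$. Its end point is therefore $p(x,\nu,t+\theta)$, and $x$ is a nearest point to it.

Hence $R(t+\theta)\succeq0$, and the identity

$$\sin(t+\theta)\,R(t)=\sin\theta\;I+\sin t\;R(t+\theta)$$

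shows that $R(t)\succeq\sin\theta\,I$. Moreover, $x$ is the unique nearest point to $p(x,\nu,\tau)$ for $0<\tau<t+\theta$. Thus for $\ell<\theta$ the two shifts are injective on the triples of these nearest points, and (6.1) holds with $M=1$. Lemma 3.3(i) completes the proof. □

### 6.2 Proofs for section 2.

**Proof of lemma 2.1.** This is a consequence of theorems 1.1, 1.2 and 2.4 of [14]. Here is also a direct argument. A $C^2$-small perturbation makes $f$ a Morse function, preserves its nondegenerate minimizers and creates no critical point of index one. The manifold then has the homotopy type of a complex without 1-cells [15]. Being connected, this complex has a single 0-cell. □

**Proof of lemma 2.2.** The bound (2.1) is the usual bound on the operator norm of a Gaussian tensor; see lemma 2.1 of [17].

For (i), take an $n^{-2}$-net of $S^n\times S^{m-1}$ with $e^{O(n\log n)}$ points. At a net point $(x_0,\xi_0)$, let $V\subset x_0^\perp$ be spanned by the right singular vectors of $DF(x_0)|_{x_0^\perp}$ with singular value at most one, including the kernel. The space $V$ is independent of $D^2F(x_0)|_{x_0^\perp}$, and $\dim V\ge k$.

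By (R1), except with probability $e^{-cn^2}$, we have $\dim V\le5k/4$ and $\xi_0\cdot D^2F(x_0)|_V$ has at least $k/3$ eigenvalues below $-1$. So w.o.p. this holds at all net points.

Given $(x,\xi)$, take the nearest net point and let $N=x^\perp\cap\ker DF(x)$. By (2.1), each unit vector of $N$ is within $Cn^{-3/2}$ of $V$. The projection of $N$ to $V$ is therefore injective, and its image has codimension at most $k/4$. This image meets the span of the eigenvectors above in dimension at least $k/12\ge2$. Passing back to $N$ and to $(x,\xi)$ changes the values of the form on unit vectors by $O(1/n)$. This proves (i).

For (ii), let $g=|F|^2/2$ on $S^n$. On $N$ its Hessian equals $F(x)\cdot D^2F(x)-d|F(x)|^2I$. By (i), it has two negative eigenvalues at every point outside $Z$. So the minimizers of $g$ lie in $Z$, and $Z$ is nonempty.

For small $\varepsilon$ the set $\{g\le\varepsilon\}$ is a tubular neighborhood of $Z$. Perturb $g$ outside this set to a Morse function. Then $S^n$ is obtained from the neighborhood by attaching cells of dimension at least two [15]. This does not change the number of components, so $Z$ is connected. □

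### 6.3 Proofs for section 3.

**Proof of lemma 3.1.** Take $p$ uniform on $S^n$. For fixed $F$, the area formula shows that the mean over $p$ of the sum is

$$\frac1{\mathrm{vol}(S^n)}\int_Z\int_{S^{m-1}}\int_0^\pi\varphi\,\mathcal J\,dt\,d\nu\,dx.$$

By the Kac–Rice formula for integrals over level sets [2], the mean of the integral over $Z$ is computed at a fixed point. One conditions on $F(x)=0$ and weights the law of $J$ by $\det(JJ^T)^{1/2}$. The total mass is $\mathbb E\,\mathrm{vol}(Z)=d^{m/2}\mathrm{vol}(S^k)$. The constant in (3.2) comes from

$$\mathrm{vol}(S^n)=\tfrac12\,\mathrm{vol}(S^k)\,\mathrm{vol}(S^{m-1})\,B\big(\tfrac m2,\tfrac{k+1}2\big).$$

The weight raises the number of degrees of freedom of $JJ^T/d$ from $n$ to $n+1$. The vector $u=(JJ^T)^{-1/2}J\nu$ is uniform on $S^{m-1}$ and independent of $J$, and $|\mu|^2=u^T(JJ^T)^{-1}u$. Therefore $kw=1/(d|\mu|^2)$ is $\chi^2$ with $(n+1)-m+1=k+2$ degrees of freedom. The second derivatives on $x^\perp$ are independent of $F(x)$ and $J$, so given $(J,\nu)$ the matrix $\tilde H$ is GOE. □

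**Proof of lemma 3.2.** For $b=a/(1+a^2)$ with $0<a\le1$, the semicircle law satisfies

$$\int\frac{d\rho(h)}{1-bh}=1+a^2,\qquad\Phi(b)=\frac{a^2}2-\log(1+a^2)\le0.\tag{6.2}$$

Thus $b\Phi'(b)=-a^2$, which gives the formula for $\partial_t\Sigma$. Since $\Phi\le0$, a lower bound on $\Sigma$ keeps $t$ away from $0$ and $w$ away from $0$ and $\infty$. The condition $b\le1/2$ then keeps $t$ away from $\pi/2$. So all superlevel sets of $\Sigma$ in $D$ are compact.

Substituting $w=(d-1)y(1+a^2)^2/\big((1-y)a^2\big)$ in the logarithm gives

$$2\Sigma=\alpha\log\frac{dy}\alpha+(1-\alpha)\Big(\log\frac{(d-1)y}{(1-\alpha)a^2}+1+a^2-w\Big).\tag{6.3}$$

Apply $\log z\le z-1$ to both logarithms. The identity $(1-\alpha)(1+a^2)=1-y-\Pi$ shows that

$$(1-\alpha)w=(d-1)y\,\frac{1+a^2}{a^2}-\frac{\Pi\,w}{1+a^2},$$

and we obtain

$$2\Sigma\le\Pi\,\Big(\frac w{1+a^2}-1\Big).\tag{6.4}$$

Equality holds only if $y=\alpha/d$ and $a^2=(d-1)\alpha/(d(1-\alpha))$. This value of $a$ is less than one for $\alpha<\alpha_d$ and greater than one for $\alpha>\alpha_d$.

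*Case $\alpha<\alpha_d$.* For fixed $w$, the maximum of $\Sigma$ in $t$ occurs either where $\Pi=0$, or where $a=1$ and $\Pi\ge0$. In the second case

$$y\le2\alpha-1<\frac1{2d-1},\qquad\text{so}\qquad\frac w2=\frac{2(d-1)y}{1-y}<1.$$

In both cases (6.4) gives $\Sigma\le0$, with equality only at (3.3). Direct substitution shows that $\Sigma=0$ there.

*Case $\alpha>\alpha_d$.* Now (6.4) is strict on $D$, so $\Sigma<0$ wherever $\Pi=0$. On the boundary $a=1$, formula (6.3) is twice the function in (1.2). It remains to show that $\Sigma_*>0$, because the maximum over $D$ must then lie on this boundary.

The function in (1.2) is strictly concave in $y$. Write $2(d-1)y/(1-y)=1+v$. The maximizer satisfies

$$(1-\alpha)(1+v)(2d-1+v)=d-1.$$

So $v$ increases with $\alpha$, and at $\alpha=\alpha_d$ both $v$ and $\Sigma_*$ vanish. Differentiating (1.2) in $\alpha$ at the maximizer gives

$$2\,\frac{d\Sigma_*}{d\alpha}=2v+\log\frac{d(1-\alpha)}{(d-1)\alpha}=2v-\log\Big(1+2v+\frac{v^2}d\Big),$$

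which is positive for $v>0$. □

**Proof of lemma 3.3.** We estimate (3.2) in three steps. By Stirling's formula the constant in (3.2) is

$$\exp\Big(\frac n2\Big(\alpha\log\frac d\alpha-(1-\alpha)\log(1-\alpha)\Big)+o(n)\Big),$$

which is at most $e^{Cn}$ with $C=C(d)$.

*Step 1: atypical spectra.* Let $\mathcal G$ be the event that the empirical law of the $h_i$ is within $\varepsilon'$ of $\rho$, where $\varepsilon'\le\varepsilon$ is chosen below. We have

$$|\det R|\le\big(1+\sqrt{(d-1)/w}\,\big)^k\big(1+\|H\|/\sqrt k\,\big)^k.$$

The two factors are independent. The first has mean at most $e^{Cn}$, because

$$\mathbb E\,w^{-k/2}=\frac{(k/2)^{k/2}}{\Gamma(k/2+1)}\le e^{k/2}.$$

The second has second moment at most $e^{Cn}$. By (R1) and the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $e^{Cn-cn^2}$.

*Step 2: reduction to a compact set.* Given $\theta\in(0,1/2)$, take $\varepsilon'$ so small that, on $\mathcal G$ and for large $n$, two of the $h_i$ exceed $1/(1/2+\theta)$. A low point in $\mathcal G$ then has $t<\pi/2$ and $b\le1/2+\theta$. In particular $|\det R|\le(1+\|H\|/\sqrt k)^k$.

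So the low points in $\mathcal G$ which satisfy a condition on $(t,J,\nu)$ contribute at most $e^{Cn}$ times the integral of $\sin^{m-1}t$ against the probability of that condition. Here $C=C(d)$. We apply this three times.

- By (R3), the points with $\sigma_{\min}(J)<\delta\sqrt n$ contribute at most $e^{-n}$, for some $\delta=\delta(d,\alpha_0)$.
- The points with $t<1/L$ contribute at most $e^{-n}$ if $L$ is large.
- By the $\chi^2$ tail bounds, the same holds for the points with $w\notin[1/L,L]$.

The number $L$ does not depend on $\theta$. The remaining pairs $(t,w)$ lie in the compact set

$$\Omega_\theta=\{1/L\le t<\pi/2,\ \ 1/L\le w\le L,\ \ b\le1/2+\theta\}.$$

*Step 3: the determinant.* For $0\le b\le1$ and $\gamma>0$, let $X=\sum\log(|1-bh_i|+\gamma)$. By the Hoffman–Wielandt inequality, $X$ is a $1/\gamma$-Lipschitz function of $H$ in the Frobenius norm. Hence $\mathbb Ee^{2X}\le e^{2\mathbb EX+C/\gamma^2}$.

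By Wigner's theorem, $\mathbb EX/k$ tends to $\int\log(|1-bh|+\gamma)\,d\rho$, uniformly in $b$. As $\gamma\downarrow0$ this integral decreases to the continuous function $\Phi(b)$, uniformly by Dini's theorem. So for every event $\mathcal B$, uniformly on $\Omega_\theta$,

$$\mathbb E\big[\,|\det R|\,1_{\mathcal B}\mid J,\nu\,\big]\le\cos^kt\;e^{k\Phi(b)+o(n)}\;\mathbb P(\mathcal B\mid J,\nu)^{1/2}.$$

The density of $w$ is $\exp(-\frac k2(w-1-\log w)+o(n))$. Therefore the contribution of $(t,w)\in\Omega_\theta$ to the mean number of points in $\mathcal B$ has density at most

$$e^{n\Sigma(t,w)+o(n)}\,\sup\mathbb P(\mathcal B\mid J,\nu)^{1/2}.$$

By compactness, for small $\theta$ we have $\Sigma\le\max_D\Sigma+\varepsilon$ on $\Omega_\theta$, and $\Sigma\le-c$ at its points farther than $\varepsilon$ from $K$. Markov's inequality gives (i). It also gives (iii), because there $\max_D\Sigma=0$ and $\varepsilon$ is arbitrary. The upper bound in (ii) follows as well, since local minimizers are low.

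For the lower bound in (ii), take $(t,w)$ in a small neighborhood of an interior point of $D$ at which $\Sigma$ is nearly maximal. There $b$ is bounded away from $1/2$. By (R1) and (R2), with probability tending to one $R\succ0$ and $\det R\ge\cos^kt\,e^{k\Phi(b)-o(n)}$. Inserting this in (3.2) completes the proof. □

### 6.4 Proofs for section 4.

**Proof of lemma 4.1.** The derivatives up to order three of the constraint map $(F/\sqrt n,(|x|^2-1)/2)$ are bounded independently of $n$. At $x$, its derivative has least singular value at least $\min\{\delta,1\}$, because $DF(x)x=dF(x)=0$. By the implicit function theorem, within a ball about $x$ of radius independent of $n$, the set $Z$ is a graph over its tangent space, with $C^3$ bounds independent of $n$.

In this chart the objective for $p$ has gradient zero and Hessian $R\succeq\eta I$ at the origin. For small $r$ and $\ell_0$, the objective for $p'$ is therefore $\eta/2$-strongly convex on the ball of radius $r$. Its gradient at the origin has norm at most $2\ell_0$. Taking $\ell_0$ much smaller than $\eta r$ proves the lemma. □

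**Proof of lemma 4.2.** The condition $R(t)\succeq\eta I$ implies $1-bh_i\ge\eta$ for all $i$. If $\varepsilon$ is small then some $h_i$ is close to $2$, and $b$ is bounded because $(t,w)$ is close to $K$. Hence $1-2b\ge\eta/2$ and $(t,w)\in D$. By lemma 3.2(ii), after reducing $\varepsilon$ we have $|\Pi|\ge c_0>0$, with $c_0$ independent of $\varepsilon$.

Let $\psi(\tau)=n^{-1}\log\mathcal J(x,\nu,\tau)$. Differentiating (3.1),

$$n\psi'(t)=(m-1)\cot t-k\tan t-\frac1{\sin t\cos t}\sum_{i=1}^k\frac{bh_i}{1-bh_i}.$$

The function $h\mapsto bh/(1-bh)$ is bounded and Lipschitz where $1-bh\ge\eta/2$. This region contains the $h_i$ and the support of $\rho$. By (6.2), $\psi'(t)$ differs from $\Pi/(\sin t\cos t)$ by a quantity which tends to zero as $n\to\infty$ and $\varepsilon\to0$. So for small $\varepsilon$ and large $n$, the derivative $\psi'(t)$ has the sign of $\Pi$ and $|\psi'(t)|\ge c_0$.

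Since $|\mu|\le1/(\delta\sqrt n)$, the bound (2.1) shows that $R$, $R'$ and $R''$ are bounded. Thus for $|\tau-t|\le\ell_1$, with $\ell_1$ small, we have $R(\tau)\succeq\frac\eta2I$ and $|\psi''(\tau)|\le C$. If also $C\ell_1\le c_0$, then $\psi(t+\ell\,\mathrm{sign}\,\Pi)\ge\psi(t)+c_0\ell/2$. □

### 6.5 Proofs for section 5.

**Proof of theorem 5.1.** Let $\eta=\frac12\min_{[0,\alpha]}\lambda$ and $\delta=\delta(d,\alpha)$. These numbers do not depend on $L$. Call problem $i$ the one with the first $i$ batches of constraints. By theorem 1.1 and lemma 3.3(i), w.o.p. each of these problems has a unique local minimizer $x_i$, which is $\eta$-stable and has $\sigma_{\min}(J)\ge\delta\sqrt n$. Its multipliers satisfy $|\kappa|\le1$ and $|\zeta|\le1/\delta$.

Let $z_i$ consist of $x_i$, its multipliers, and zero multipliers for the next batch. That batch is independent of $x_i$. So w.o.p. the residual of $z_i$ in the system (5.1) for problem $i+1$ is at most $2L^{-1/2}$.

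For large $L$ a batch has at most $k/4$ constraints. Their gradients, restricted to the old tangent space, form a Gaussian matrix with at least $k$ columns. After division by $\sqrt n$, its least singular value is w.o.p. at least a constant independent of $L$. Together with (2.1), this bounds from below the least singular value of the full constraint Jacobian at $x_i$.

The Hessian of the Lagrangian at $z_i$ is bounded, and it is at least $\eta$ on the kernel of that Jacobian. Hence the derivative of (5.1) at $z_i$ has a bounded inverse. By (2.1) this derivative is Lipschitz near $z_i$. None of these bounds depends on $n$ or $L$.

Take $L$ large. By Kantorovich's theorem, Newton's method converges quadratically from every point within $L^{-1/2}$ of $z_i$ to a solution within $CL^{-1/2}$ of $z_i$. The reduced Hessian at that solution is positive definite. So it is a local minimizer of problem $i+1$, and by uniqueness it is $x_{i+1}$. A bounded number of steps reduces the error below $L^{-1/2}$, and the theorem follows by induction on $i$. □

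**Proof of theorem 5.2.** Let $(x,\nu,t)$ be the triple of the unique minimizer, and for $\beta\in\mathbb R^m$ put

$$Q(\beta)=\cos^2t\;I-pp^T+\sum\beta_iA_i.$$

Since $J^T\mu=2\sum\mu_iA_ix=\nu$ and $J$ has full rank, the equation $Q(\beta)x=0$ has the unique solution $\beta=2\mu\sin t\cos t$. For this $\beta$,

$$Q(\beta)\big|_{x^\perp}=\cos^2t\;I-\sin^2t\;\nu\nu^T-\frac{\sin t\cos t}{\sqrt{kw}}\,\tilde H.$$

By lemma 3.3(i) and (3.3), w.o.p. $\sin t$ is close to $s=\sqrt{\alpha/2}$ and $kw/n$ is close to $\cos^2t$. By lemma 3.3(iii) and (R2), w.o.p. $\|\tilde H\|\le3\sqrt n$ and the largest eigenvalue of $\tilde H/\sqrt n+s\nu\nu^T$ is close to $2$. So the least eigenvalue of $Q(\beta)|_{x^\perp}$ is arbitrarily close to

$$1-s^2-2s=1-\alpha/2-\sqrt{2\alpha}.$$

This number is positive for $\alpha<6-4\sqrt2$ and negative for $\alpha>6-4\sqrt2$.

In the first case every $X$ feasible for (5.2) satisfies $\cos^2t-p^TXp=\mathrm{tr}(Q(\beta)X)\ge0$, with equality only for $X=xx^T$.

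In the second case, lemma 2.2(i) shows that no nontrivial combination of the $A_i$ is positive semidefinite. By separation, (5.2) has a positive definite feasible point, so the dual optimum is attained and equals the value of (5.2). If this value were $\cos^2t$, then $Q(\beta')\succeq0$ for some $\beta'$. Since $x^TQ(\beta')x=0$, we would have $Q(\beta')x=0$ and hence $\beta'=\beta$. This contradicts the negative eigenvalue of $Q(\beta)$. □

## References

1. G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.
2. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
3. F. Benaych-Georges and R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227, 494–521, 2011.
4. D. Belius, J. Černý, S. Nakajima and M. Schmidt, Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field, J. Stat. Phys. 186, 2022.
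5. S. Burer and Y. Ye, Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, Math. Program. 181, 1–17, 2020.
6. P. Bürgisser, Average Euler characteristic of random real algebraic varieties, C. R. Math. Acad. Sci. Paris 345, 507–512, 2007.
7. D. Cifuentes, C. Harris and B. Sturmfels, The geometry of SDP-exactness in quadratic optimization, Math. Program. 182, 399–428, 2020.
8. H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93, 418–491, 1959.
9. Y. Fyodorov and P. Le Doussal,ology trivialization and large deviations for the minimum in the simplest random optimization, J. Stat. Phys. 154, 466–490, 2014.
10. N. Halko, P. Martinsson and J. Tropp, Finding structure with randomness, SIAM Review 53, 217–288, 2011.
11. B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.
12. J. Kent-Dobias, On the topology of solutions to random continuous constraint satisfaction problems, arXiv:2409.12781.
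13. T. Mäkeläinen, K. Schmidt and G. Styan, On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples, Ann. Statist. 9, 1981.
14. W. F. Mascarenhas, A Mountain Pass Lemma and its implications regarding the uniqueness of constrained minimizers, Optimization 60, 2011.
15. J. Milnor, *Morse Theory*, Princeton University Press, 1963.
16. A. Montanari and B. Saeed, Topological trivialization in non-convex empirical risk minimization, arXiv:2602.14969.
17. A. Montanari and E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.
18. H. Weyl, On the volume of tubes, Amer. J. Math. 61, 461–472, 1939.
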